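# The Price of Skipping Alignment: Tight Bit–Query Trade-offs for Coding Bisection-Quantized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting a code to a non-uniform distribution saves communication in Federated Learning (FL), but client and server must normally agree on that distribution first. We determine the cost of skipping this agreement when an $n$-bit quantized update is coded losslessly. The two priors differ by a factor of at most $2^\Delta$, and the server makes $T$ black-box queries to its own prior. Communication is one-way with shared randomness, and decoding must succeed with probability $1-1/n$ for every such pair of priors and every update in their support.

With unlimited queries, $2\Delta+O(1)$ bits above the entropy are known to suffice. We prove that the minimax redundancy is $\Theta(n\Delta^2/\log^3T)$ when $\Delta\ge1$ and $C(\Delta+\log n)\le\log T\le(n\Delta^2)^{1/4}$, for an absolute constant $C$. A factor-two disagreement therefore costs $\Omega(n/\log^3n)$ bits under any polynomial query budget. For $\log n\ll\Delta\ll n$, we show that the redundancy is $n(1-\log T/(2\Delta))_++o(n)$. The encoder attaining the second law runs in polynomial time. The encoder attaining the first makes few queries but may take exponential time.

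## Introduction

Clients in FL (McMahan et al. 2017) quantize their updates to save bandwidth (Alistarh et al. 2017). Updates are far from uniformly distributed, so a code fitted to their distribution can be much shorter than a fixed one. However, client and server hold different estimates of that distribution, and reconciling them costs communication (Chen et al. 2023).

Gai et al. identify this alignment cost as the obstacle to non-uniform quantization in FL. Their Bisection Interval Quantization (BIQ) avoids it by describing each coordinate through $b$ successive halvings of a range. The resulting cells have equal widths and equally long names. One can adapt to the distribution by giving likely cells shorter names (Gish and Pierce 1968), but this brings alignment back. Can a client obtain the full benefit of its distribution without first aligning it with the server's?

Information theory says that it can. If two priors agree within a factor $2^\Delta$, random hashing loses only $2\Delta+O(1)$ bits (Juba et al. 2011). Its decoder, however, scans all $2^n$ possible updates. Arithmetic coding evaluates the prior only $O(n)$ times, but needs exact agreement. We show that no scheme with black-box access to the server's prior combines both advantages.

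The reason is *pacing*. A server with few queries cannot postpone many decisions as it descends the bisection tree. The message must therefore release information at about the rate at which the path consumes it. That rate depends on the client's prior, which the server knows only approximately. The message ends up describing part of the client's prior, and those bits are wasted.

**Our Contribution.** All results concern the one-way, black-box model of the next section.

- We prove a redundancy lower bound of $\Omega(n\Delta^2/\log^3T)-3$ for $1\le\Delta\le\log T$. It allows arbitrary encoders and unlimited computation.
- We construct a code that matches it up to a constant factor and an additive $O(\log T)$, once $\log T\ge C(\Delta+\log n)$.
- For $\log n\ll\Delta\ll n$, we find the redundancy up to $o(n)$ for every $T$. If also $\log T=o(\Delta)$, no scheme improves on the fixed length of BIQ by more than $o(n)$ bits in the worst case, even among priors of entropy $O(\Delta)$.

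## Problem Definition

**Bisection paths.** BIQ maps a $d$-dimensional update to a string $x\in\{0,1\}^n$, where $n=bd\ge2$. We study the lossless transmission of $x$, so the server can afterwards apply any reconstruction rule.

A *prior* is a distribution $P$ on $\{0,1\}^n$, with entropy $H(P)$. For a prefix $v$, let $P(v)$ be the total probability of its extensions, which is the mass of a bisection cell. We write $\log$ for $\log_2$ and $u_+=\max(u,0)$.

**Definition 1 (Misalignment).** Priors $P,Q$ are *$\Delta$-close* if $2^{-\Delta}P(x)\le Q(x)\le2^\Delta P(x)$ for all $x$. The same inequalities then hold for all prefixes.

**Definition 2 (Scheme).** An *$(n,\Delta,T)$-scheme* uses shared randomness $\omega$. The client maps $(P,x,\omega)$ to a message $M$ in a fixed prefix-free set. The server receives $(M,\omega)$, adaptively queries at most $T$ values $Q(v)$, and outputs $\hat x$. For all $\Delta$-close $P,Q$ and all $x$ with $P(x)>0$, we require
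$$\Pr_\omega[\hat x\ne x]\le 1/n .$$

As in Juba et al. (2011), correctness is required for each triple $(P,Q,x)$, while length is averaged over $x\sim P$. The *minimax redundancy* is
$$\mathcal R(n,\Delta,T)=\inf_{\text{schemes}}\ \sup_P\ \big(\mathbb E_{x\sim P,\,\omega}|M|-H(P)\big).$$
Throughout, $T\ge2$ and $\beta=\log T$.

## Paced Bisection Coding

We first describe Paced Bisection Coding (PBC) and a simpler variant, then state the bounds. Both codes cut $x$ into $m=\lceil n/\lambda\rceil$ blocks of length $\lambda$, the last possibly shorter. We write $x_{\le j}$ for the first $j$ blocks. If $P(x)<2^{-n}$, both codes send $x$ itself, and a flag bit marks this case.

### PBC Encoding Process

PBC blurs the client's pacing with smooth noise. Let $\delta=\Delta/\lambda\le1$ and $f(z)=\frac32(1-|z|)_+^2$, and define the densities
$$\varphi(z)=\frac{f(z/\lambda)}{\lambda},\qquad \psi(z)=\frac{f(z/\lambda)+\delta^2\mathbf 1\{|z|\le2\lambda\}}{(1+4\delta^2)\lambda}.$$
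Put $h=-\int\varphi\ln\varphi$ and $\kappa=h+\gamma\delta^2$. Let $\pi$ be the density on $\mathbb R^m$ from Lemma 2, a mildly conditioned version of $\varphi^{\otimes m}$. The absolute constants $\gamma,C_1,C_2$ are fixed in Appendix A.

A *random search tree* has root $(\text{empty string},0)$ and depth $m$. For each possible next block $y$, a node $(v,U)$ has children $(vy,U+s)$, where $s$ ranges over an independent Poisson process on $\mathbb R$ of intensity $e^{-s}ds$.

For a prior $A$ and a branch $(v_j,U_j)_j$, set
$$z_j^A=U_j+\ln A(v_j)-j\kappa .$$
The *weight* of a tree is
$$G=\sum_{\text{leaves with string }x}\pi(z_1^P,\dots,z_m^P)\,e^{U_m}.$$

**Algorithm 1: PBC encoder.**

1. Set $\Lambda=\exp(C_1(\lambda+m\delta^2))/P(x)$.
2. Read independent search trees from $\omega$, accepting each with probability $\min(1,G/\Lambda)$.
3. Send the index of the first accepted tree in the Elias delta code.
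4. Append an independent universal hash of $x$ of length $\lceil\log(2nT)\rceil$.

### PBC Decoding Process

The server gives the root the score $w_0=1$, and a node at depth $j$ the score
$$w_j=Q(v_j)\,e^{U_j}\prod_{i\le j}\psi(z_i^Q),$$
taken to be zero if $Q(v_j)=0$.

**Algorithm 2: PBC decoder.**

1. Keep the root of the indicated tree.
2. At each kept internal node $(v,U)$, query $Q(vy)$ for all next blocks $y$.
3. Keep a child if its score is at least $e^{-C_2\lambda}$ times that of each of its ancestors.
4. Output the string of a kept leaf that matches the hash. Abort if more than $T$ queries are needed.

**PBC Variant: Explicit Pacing.** Fix $\rho\in[0,1]$, and let $s_j=\lceil-\log P(x_{\le j})\rceil$, with $s_0=0$. For each $j$, the client sends $s_j-s_{j-1}+1$ in an Elias code. It also sends an independent universal hash of $x_{\le j}$ of length $s_j-s_{j-1}+\lceil\rho\lambda\rceil$.

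The server extends its kept prefixes block by block. It keeps a $j$-block prefix $v$ if the hash matches and $Q(v)\ge2^{-s_j-\Delta}$. A final hash selects among the kept leaves.

### Redundancy Analysis

**Theorem 1 (Cubic Law).** *There are absolute constants $c,C>0$ such that, for every $\Delta\ge1$:*

*(a) If $\beta\ge\Delta$, then*
$$\mathcal R(n,\Delta,T)\ge c\,\frac{n\Delta^2}{\beta^3}-3 .$$

*(b) If $C(\Delta+\log n)\le\beta\le n$, then PBC with a suitable $\lambda=\Theta(\beta)$ is an $(n,\Delta,T)$-scheme. For every $P$ and every $x$ in its support,*
$$\mathbb E_\omega|M|\le\log\frac1{P(x)}+C\Big(\frac{n\Delta^2}{\beta^3}+\beta\Big).$$

*In particular, $\mathcal R(n,\Delta,T)=\Theta(n\Delta^2/\beta^3)$ when $C(\Delta+\log n)\le\beta\le(n\Delta^2)^{1/4}$.*

The exponent has a simple reading. The pace must be right to within about $\beta$ bits at about $n/\beta$ checkpoints. Hiding an uncertainty of size $\Delta$ inside a tolerance of size $\beta$ costs about $(\Delta/\beta)^2$ bits at each one.

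**Theorem 2 (Linear Law).** *If $4\log n\le\Delta\le n/4$, then*
$$\Big|\mathcal R(n,\Delta,T)-n\Big(1-\frac{\beta}{2\Delta}\Big)_+\Big|=O\Big(n\sqrt{\frac{\log n}{\Delta}}+\Delta\Big).$$
*The upper bound is attained by explicit pacing or by sending $x$ itself. With unit-cost arithmetic on probabilities, encoding takes time $\mathrm{poly}(n)$ and decoding takes time $T\cdot\mathrm{poly}(n)$. The lower bound holds even among priors of entropy at most $\Delta+4$.*

Both proofs are in the appendices.

## Discussion

**Small misalignment.** Take $\Delta=1$. With unlimited queries the redundancy is $O(1)$. With $T=n^k$ and $k$ a sufficiently large constant, it is $\Theta(n/\log^3n)$. Reducing it to $n^{o(1)}$ requires $T\ge2^{n^{1/3-o(1)}}$.

**Large misalignment.** For $\log n\ll\Delta\ll n$, sublinear redundancy is possible exactly when $T\ge2^{(2-o(1))\Delta}$. When $\beta=o(\Delta)$, the fixed-length BIQ code is asymptotically minimax.

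**Scope.** The results are theoretical, and the constants are not optimized. The hard priors have dependent coordinates and are accessed only through queries. The lower bounds use the guarantee for every triple, since the hard $Q$ is chosen as a function of $x$. They do not cover product priors, feedback from the server, or approximate recovery of $x$.

## Related Work

**Uncertain Priors.** Juba et al. (2011) introduced the model without a query budget. Braverman and Juba (2018) proved nearly tight information-theoretic lower bounds for it, and Haramaty and Sudan (2012) studied deterministic schemes. To our knowledge, the dependence of the redundancy on the decoder's query budget had not been determined.

**Mismatch-Tolerant Coding.** Adler and Tang (2026) and Hu and Tang (2026) give practical codes when each conditional prediction is slightly wrong. Their assumption allows disagreement to accumulate with length. Here the total disagreement is bounded, so the nearly linear overhead comes from the query budget.

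**Search Complexity.** Explicit pacing is a form of sequential decoding (Fano 1963). The lower bounds of Jacobs and Berlekamp (1967) and Arıkan (1996) concern sequential decoders for tree codes, while ours allow arbitrary codes. Wee (2004) gives oracle limits on compressing samplable sources. Our sources are easy to compress when the priors agree.

**Techniques.** PBC uses rejection sampling from shared randomness (Harsha et al. 2010) and Gumbel-type Poisson processes (Maddison, Tarlow, and Minka 2014). Its analysis uses the spine method (Lyons, Pemantle, and Peres 1995). Recovering the entropy of the pacing noise is in the spirit of bits-back coding (Hinton and van Camp 1993). A smooth bump with quadratic shift cost appears in Raz (2011). The lower bound follows the direct-sum method of Bar-Yossef et al. (2004).

## Conclusion

In the black-box model, skipping alignment is nearly free for a server with unlimited queries and costs an almost linear number of bits for one with polynomially many. We determined this trade-off up to constant factors in one range and up to $o(n)$ in another. We leave open whether a polynomial-time encoder attains the cubic law, and what the law becomes when correctness is required only on average over $x\sim P$.

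## References

Adler, A.; and Tang, J. 2026. Synchronizing probabilities in model-driven lossless compression. arXiv:2601.10678.

Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; and Vojnovic, M. 2017. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

Arıkan, E. 1996. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 42(1).

Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4).

Braverman, M.; and Juba, B. 2018. The price of uncertain priors in source coding. arXiv:1811.08976.

Chen, G.; Xie, K.; Tu, Y.; Song, T.; Xu, Y.; Hu, J.; and Xin, L. 2023. NQFL: Nonuniform quantization for communication efficient federated learning. *IEEE Commun. Lett.*, 28(2).

Fano, R. M. 1963. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 9(2).

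Gai, L.; Yang, S.; Ren, X.; and Zhou, Z. BIQ: Bisection interval quantization for communication-efficient federated learning. github.com/GaiLuyang/BIQ.

Gish, H.; and Pierce, J. 1968. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory*, 14(5).

Haramaty, E.; and Sudan, M. 2012. Deterministic compression with uncertain priors. arXiv:1211.5718.

Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56(1).

Hinton, G. E.; and van Camp, D. 1993. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*.

Hu, C.; and Tang, J. 2026. A model-driven lossless compression algorithm resistant to mismatch. arXiv:2601.17684.

Jacobs, I. M.; and Berlekamp, E. R. 1967. A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inf. Theory*, 13(2).

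Juba, B.; Kalai, A.; Khanna, S.; and Sudan, M. 2011. Compression without a common prior: An information-theoretic justification for ambiguity in language. *Innovations in Computer Science*.

Last, G.; and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Lyons, R.; Pemantle, R.; and Peres, Y. 1995. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 23(3).

Maddison, C. J.; Tarlow, D.; and Minka, T. 2014. A* sampling. *NeurIPS*.

McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Raz, R. 2011. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 40(3).

Wee, H. 2004. On pseudoentropy versus compressibility. *IEEE Conference on Computational Complexity*.

## Appendix A: Proof of Theorem 1(b)

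Assume $\max(\Delta,\log n)\le\lambda\le n$. All implicit constants are absolute.

### A.1 The Pacing Noise

**Lemma 1.** *For $|r|\le\Delta$, we have $\mathbb E_{z\sim\varphi}[\varphi(z)/\psi(z+r)]\le e^{104\delta^2}$.*

*Proof.* Rescale so that $\lambda=1$ and $|r|\le\delta$. Put $f_r(z)=f(z+r)$ and $q(z)=f_r(z)+\delta^2\mathbf 1\{|z+r|\le2\}$. The support of $q$ has length 4 and contains that of $f$. Since $\sqrt f$ is $1.23$-Lipschitz, on this support
$$|f-q|\le1.23\delta\,(2\sqrt{f_r}+1.23\delta)+\delta^2\le5\delta\sqrt q .$$
Hence
$$\int\frac{f^2}{q}=\int\frac{(f-q)^2}{q}+2-\int q\le1+100\delta^2 .$$
Multiplying by the normalizer $1+4\delta^2$ proves the claim. ∎

Write $\Xi_j=\sum_{i\le j}(\ln\varphi(z_i)+h)$.

**Lemma 2.** *There are absolute constants $p\in(0,1)$ and $C_0$, and a density $\pi$ on $\mathbb R^m$, such that:*

*(i) almost surely, $|\Xi_j|\le C_0\lambda$ for all $j$;*

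*(ii) for $0\le i<j\le m$, the marginal density of $(z_{i+1},\dots,z_j)$ is at most $p^{-(j-i)\delta^2-2}\prod_{k=i+1}^j\varphi(z_k)$.*

*Proof.* Under $\varphi$, the variable $\ln\varphi(z)+h$ has mean zero and finite nonzero variance, and its law does not depend on $\lambda$. A sum of $k\ge1$ independent copies takes each sign with positive probability, and both probabilities tend to $1/2$ by the central limit theorem. So both are at least some absolute $2p>0$.

Split the indices into consecutive groups of size $L=\lceil\delta^{-2}\rceil\le\lambda^2$, the last possibly smaller. By Kolmogorov's inequality, there is an absolute $C'$ such that all partial sums within a group lie in $[-C'\lambda,C'\lambda]$ with probability at least $1-p$.

Sample the groups in order from $\varphi$, conditioned on this event and on the sign of the group's sum. Require a negative sum if the running total is positive, and a positive sum otherwise. Each conditioning event has probability at least $p$.

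The running total lies in $[-C'\lambda,C'\lambda]$ at the end of each group, which gives (i) with $C_0=2C'$. The indices $i+1,\dots,j$ meet at most $(j-i)\delta^2+2$ groups, which gives (ii). ∎

Fix $\gamma=104+\ln(1/p)$.

### A.2 The Accepted Tree

Define a *planted tree* as follows. Draw $z\sim\pi$, and create a *spine* of nodes $(x_{\le j},U_j)$ with
$$U_j=z_j-\ln P(x_{\le j})+j\kappa .$$
Then give the root and each internal spine node additional independent descendants, generated as in an ordinary search tree.

**Lemma 3.** *For a suitable $C_1$, Algorithm 1 accepts each tree with probability at least $1/(2\Lambda)$. Every event is at most twice as likely for the accepted tree as for a planted tree.*

*Proof.* We use the Mecke formula (Last and Penrose 2017, Theorem 4.1). For a Poisson process $\mathcal N$ with $\sigma$-finite intensity $\nu$ and measurable $F\ge0$,
$$\mathbb E\sum_{s\in\mathcal N}F(s,\mathcal N)=\int\mathbb E\,F(s,\mathcal N\cup\{s\})\,\nu(ds).$$
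Apply it once per level, with each point marked by its subtree. The product of the intensities along a branch is $e^{-U_m}$, and the map from the increments of $U$ to $z^P$ has unit Jacobian. Thus the planted law has density $G$ with respect to the ordinary law.

Let $\pi_j$ be the marginal density of $z_{\le j}$, with $\pi_0=1$. Group the leaves by their last ancestor on the spine. The same computation gives
$$\mathbb E_{\rm planted}[G\mid\text{spine}]=\sum_{j=0}^m\pi_j(z_{\le j})\,e^{U_j}.$$
By Lemma 2, with $z_0=0$, the $j$-th term is at most
$$\frac{p^{-j\delta^2-2}\exp(\Xi_j+z_j+\gamma j\delta^2)}{P(x_{\le j})}\le\frac{\exp(O(\lambda+m\delta^2))}{P(x)} .$$
Since $m+1\le2^{\lambda+1}$, we can choose $C_1$ so that the sum is at most $\Lambda/2$. By Markov's inequality, the acceptance probability satisfies
$$\alpha=\mathbb E\min(1,G/\Lambda)\ge\frac{\Pr_{\rm planted}[G\le\Lambda]}{\Lambda}\ge\frac1{2\Lambda}.$$
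The accepted tree has density $\min(1,G/\Lambda)/\alpha\le2G$. ∎

### A.3 Completion of the Proof

We first analyze the decoder on a planted tree, without its query limit.

*The spine is kept.* Put $r_j=\ln(Q(x_{\le j})/P(x_{\le j}))$. These numbers are deterministic and satisfy $|r_j|\le\Delta$. On the spine, $z_j^Q=z_j+r_j\in[-2\lambda,2\lambda]$, so
$$\ln w_j=z_j+r_j+\Xi_j-D_j,\qquad D_j=\sum_{i\le j}\Big(\ln\frac{\varphi(z_i)}{\psi(z_i+r_i)}-\gamma\delta^2\Big).$$
Lemmas 1 and 2 and the choice of $\gamma$ give $\mathbb E\,e^{D_j-D_i}\le p^{-2}$ for $i<j$. By Markov's inequality and a union bound, with probability at least $1-1/(8n)$ we have $D_j-D_i\le\ln(8n^3/p^2)$ for all $i<j$. In that case
$$\ln w_i-\ln w_j\le4\lambda+2C_0\lambda+\ln(8n^3/p^2)\le C_2\lambda$$
for a suitable $C_2$, and the whole spine is kept.

*Few other nodes are kept.* We have $\int\psi=1$ and $\sum_yQ(vy)=Q(v)$. Hence the expected total score of a node's ordinary children equals its own score.

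Condition on the spine, and consider the nodes at depth $j$ whose last spine ancestor has depth $i<j$. Their expected total score is $w_i>0$. Each kept one has score at least $e^{-C_2\lambda}w_i$, so at most $e^{C_2\lambda}$ are kept in expectation.

Summing over $i<j$, with probability at least $1-1/(8n)$ at most $8n^3e^{C_2\lambda}$ nodes off the spine are kept. The numbers of queries and of kept leaves are then at most
$$2^\lambda\big(n+1+8n^3e^{C_2\lambda}\big)\le2^{C_3\lambda}$$
for an absolute $C_3\ge1$. Choose $\lambda=\lfloor\beta/C_3\rfloor$. This meets the query budget, and satisfies our assumption on $\lambda$ when $C$ is large.

*Error and length.* By Lemma 3, the search on the accepted tree fails with probability at most $1/(2n)$. A wrong kept string matches the final hash with probability at most $1/(2n)$.

The transmitted index has mean at most $2\Lambda$, and $\log\Lambda=O(n)$. By Jensen's inequality, its code has expected length at most $\log\Lambda+O(\log n)$. The hash and flag add $O(\beta)$ bits. Since $m\delta^2=O(n\Delta^2/\beta^3+1)$, the bound follows. ∎

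## Appendix B: Proof of Theorem 1(a)

We show that a short message must be nearly insensitive to small changes of the prior. We then show that a short message decodable with few queries must be sensitive to large ones. Information is measured in bits.

### B.1 A List Inequality

**Lemma 4.** *Let $(\Pi,y)$ be independent of $V$, and let $y$ be uniform on $N\le2^\ell$ values given $\Pi$. Suppose a list of at most $T+1$ values, determined by $(M,V,\Pi)$, contains $y$ with probability at least $1-\varepsilon$. Then*
$$I(M;\Pi,y\mid V)\ge\log N-\varepsilon\ell-\log(T+1)-1 .$$

*Proof.* The left side is the divergence of the joint law from the product of the laws of $(M,V)$ and $(\Pi,y)$. The list contains $y$ with probability $q_1\ge1-\varepsilon$ under the former and $q_0\le(T+1)/N$ under the latter. By data processing, the divergence is at least $q_1\log(1/q_0)-1$. ∎

### B.2 The Hard Priors

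Set
$$a=\lfloor\Delta\rfloor,\quad K=2\lceil1000\beta/a\rceil,\quad g=aK,\quad\ell=3g,\quad m=\lfloor n/(2\ell)\rfloor .$$
Then $2000\beta\le g\le2002\beta$ and $K\le4004\beta/\Delta$. We prove that
$$\mathcal R(n,\Delta,T)\ge\frac{m}{(240K)^2}-2,\tag{1}$$
which implies the claim. For $m=0$, (1) follows by taking a point mass, so assume $m\ge1$.

**Tables.** For $0\le k<K$, let $N_k=3^{a(K-k)}4^{ak}$. Note that $\sum_kN_k\le K4^g\le2^\ell$. A *table* $\Pi$ consists of disjoint sets $A_k\subset\{0,1\}^\ell$ with $|A_k|=N_k$. It gives each $y\in A_k$ probability $1/(KN_k)$, and we call $k$ the *level* of $y$. Every table has entropy
$$\eta=\log K+\frac1K\sum_k\log N_k .$$
If $\Pi$ is uniform and $y\sim\Pi$, the level is uniform. Given the level $k$, the pair $(\Pi,y)$ has the uniform law $\nu_k$ on pairs with $y\in A_k$.

**The client's prior.** Place an independent uniform table at every prefix of length $0,\ell,\dots,(2m-1)\ell$. The prior $P$ draws each next $\ell$-bit block from the table at the current prefix, and pads the result with zeros. Thus $H(P)=2m\eta$. Draw $x\sim P$.

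Equivalently, draw $2m$ independent pairs $(\Pi_i,x_i)$ as above, together with independent *background*tables at all these prefixes. Then replace the tables along $x$ by the $\Pi_i$. Let $Z$ consist of the background tables and $\omega$.

Group consecutive pairs as $Y_j=(Y_j^1,Y_j^2)$ for $j\le m$. The *profile* of $Y_j$ is its pair of levels $(k,l)$. Put $V_j=(Z,Y_1,\dots,Y_{j-1})$.

**The server's prior.** An *edge* is a move $(k,l)\to(k+1,l-1)$ between valid profiles. To move $Y_j$ along an edge in either direction, treat its two tables independently. In each table, exchange the true block with a uniform element of the new level.

By symmetry, this sends the law $\nu_k\otimes\nu_l$ to the corresponding law for the new profile. It does not change $x$. Write $S$ for the Markov kernel of a forward move.

Independently for each $j$, draw a uniform bit $\chi_j$. The edges whose starting level $k$ has parity $\chi_j$ form a matching. If the profile of $Y_j$ is matched, move $Y_j$ along its edge with probability $1/2$. Call the result $Y_j'$. Define $Q$ from $Y'$ and the same background tables.

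**Lemma 5.** *The priors $P$ and $Q$ are $\Delta$-close, and $(Q,x)$ has the same law as $(P,x)$.*

*Proof.* The moves preserve the uniform law on profiles, so $Y'$ has the law of $Y$.

Each exchange preserves the support of a table and changes its probabilities by a factor of at most $(4/3)^a$. Along $x$, the two factors within each $Y_j$ cancel exactly. Once a string has left $x$, it meets identical tables under $P$ and $Q$. So only the group in which it leaves $x$ contributes to its likelihood ratio. That group contributes a factor of at most $(16/9)^a\le2^\Delta$ in either direction. ∎

Fix a scheme, and let $r=\mathbb E|M|-2m\eta$ in this experiment. Its worst-case redundancy is at least $r$, which we may assume is finite. Prefix-freeness gives $H(M)\le2m\eta+r$.

Let $\mu_{j,k,l}$ be the law of $(M,V_j,Y_j)$ given that $Y_j$ has profile $(k,l)$. For the edge $e$ leaving $(k,l)$, define the *sensitivity*
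$$\tau_{j,e}=\mathrm{TV}\big(S\mu_{j,k,l},\ \mu_{j,k+1,l-1}\big),$$
where $S$ acts only on $Y_j$.

### B.3 Short Messages Are Insensitive

**Lemma 6.** $\sum_{j,e}\tau_{j,e}^2\le4K^2(r+2)$.

*Proof.* By Lemma 5, $H(x\mid Q,\omega)=2m\eta$. By Fano's inequality, $H(x\mid M,Q,\omega)\le2$. Therefore
$$2m\eta+r\ge H(M\mid Q,\omega)\ge2m\eta-2+H(M\mid x,Q,\omega).$$
The pair $(x,Q)$ is a function of $(Y',Z)$, and $M$ is a function of $(Y,Z)$. Hence
$$r+2\ge I(M;Y\mid Y',\chi,Z)\ge\sum_jI(M;Y_j\mid V_j,Y_j',\chi_j).\tag{2}$$
The last step uses the chain rule. It also uses that $(Y_i',\chi_i)_{i\ne j}$ is independent of $Y_j$ given $(V_j,Y_j',\chi_j)$, so dropping it from the conditioning cannot increase the information.

Fix an edge $e:(k,l)\to(k+1,l-1)$. Consider the event that $\chi_j\equiv k\pmod2$ and $Y_j'$ has profile $(k+1,l-1)$. It has probability $1/(2K^2)$, and these events are disjoint for different edges.

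On this event, the indicator that a move occurred is a fair bit independent of $(V_j,Y_j')$, and it is determined by $Y_j$. Depending on its value, $(M,V_j,Y_j')$ has law $S\mu_{j,k,l}$ or $\mu_{j,k+1,l-1}$.

The conditional information is therefore at least the Jensen–Shannon divergence of these two laws. By Pinsker's inequality, this is at least $\tau_{j,e}^2/2$. Summing over $j$ and $e$ in (2) proves the lemma. ∎

### B.4 Insensitive Messages Waste Bits

**Lemma 7.** *For every $j$,*
$$I(M;Y_j\mid V_j)\ge2\eta+\frac g{40}-\frac{3g}{2K}\sum_e\tau_{j,e}.$$

*Proof.* We first construct a short list for each block $x_i$. Run the decoder on the prior that has the true tables $\Pi_1,\dots,\Pi_i$ along $x$ and background tables everywhere else. List the $i$-th blocks of its output and of all its sufficiently long queries. This list has at most $T+1$ entries. It is determined by $M$, $Z$, the earlier pairs and $\Pi_i$.

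This run agrees with the run on $P$ until a query extends $x_1\cdots x_i$. The decoder must work when the server's prior equals $P$. If it succeeds on $P$, then either it makes such a query or both runs output $x$. In both cases $x_i$ is listed. For every choice of the tables and of $x$, this happens with probability at least $1-1/n$ over $\omega$.

Write $I_{k,l}$ for information conditioned on the profile of $Y_j$ being $(k,l)$. Put $E=\log(T+1)+1+\ell/n$. Lemma 4 gives
$$I_{k,l}(M;Y_j^1\mid V_j)\ge\log N_k-E,\tag{3}$$
$$I_{k,l}(M;Y_j^2\mid V_j,Y_j^1)\ge\log N_l-E.\tag{4}$$

We now improve (3) when $k<K/2\le l$. Let $\sigma_{k,l}$ be the sum of the sensitivities along the $K/2$ consecutive edges starting at $(k,l)$. Markov kernels contract total variation, so
$$\mathrm{TV}\big(S^{K/2}\mu_{j,k,l},\ \mu_{j,k+K/2,\,l-K/2}\big)\le\sigma_{k,l}.$$

Let $\tilde Y$ be the result of applying these moves to $Y_j^1$, leaving $M$ unchanged. It has law $\nu_{k+K/2}$ and is independent of $V_j$. By the last display, the list built from its table contains its block with probability at least $1-1/n-\sigma_{k,l}$. Since $\tilde Y$ is obtained from $Y_j^1$ using fresh randomness, data processing and Lemma 4 give
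$$I_{k,l}(M;Y_j^1\mid V_j)\ge\log N_{k+K/2}-E-\ell\sigma_{k,l}.\tag{5}$$

The main term of (5) exceeds that of (3) by $\frac g2\log\frac43\ge g/5$, and (5) applies to a quarter of all profiles. Each edge occurs in at most $K/2$ of the sums $\sigma_{k,l}$. The profile is a function of $Y_j$, so averaging (3)–(5) gives
$$I(M;Y_j\mid V_j)\ge2\eta-2\log K-2E+\frac g{20}-\frac{\ell}{2K}\sum_e\tau_{j,e}.$$
Finally, $2\log K+2E\le2\log g+7\beta\le g/40$, because $g\ge2000\beta$. ∎

### B.5 Completion of the Proof

Sum Lemma 7 over $j$, using $\sum_jI(M;Y_j\mid V_j)\le H(M)$. There are at most $mK^2$ pairs $(j,e)$. Cauchy–Schwarz and Lemma 6 give
$$r\ge\frac{mg}{40}-3gK\sqrt{m(r+2)} .$$
If $r+2\le m/(240K)^2$, this yields $r\ge mg/80>m$, a contradiction. This proves (1).

In the range of the last sentence of Theorem 1, we have $n\Delta^2/\beta^3\ge\beta\ge C$. Both additive terms are then absorbed when $C$ is large. ∎

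## Appendix C: Proof of Theorem 2

### C.1 Upper Bound

Use explicit pacing. Every true prefix is kept, because $Q(x_{\le j})\ge2^{-s_j-\Delta}$.

Consider $j$-block prefixes that first differ from $x$ in block $i+1$, and put $t=\lambda(j-i)$. There are at most $2^t$ of them. Since $Q(x_{\le i})\le2^{\Delta+1-s_i}$, at most $2^{2\Delta+1+s_j-s_i}$ of them pass the probability test.

Each passes the hashes at levels $i+1,\dots,j$ with probability at most $2^{-(s_j-s_i)-\rho t}$. The expected number kept is therefore at most
$$2^{\min(t,\,2\Delta+1)-\rho t}\le2^{2\Delta(1-\rho)+1}.$$

With probability at least $1-1/(2n)$, at most $N=8n^32^{2\Delta(1-\rho)}$ prefixes are kept in total. The server aborts if this is exceeded, so it makes at most $2^\lambda N$ queries. A final hash of $\lceil\log(2nN)\rceil$ bits brings the total error to at most $1/n$.

Since $s_m\le n$, concavity bounds the Elias codes by $O(m\log(2\lambda))$ bits in total. Thus
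$$|M|\le\log\frac1{P(x)}+\rho n+O\Big(\frac{n\log(2\lambda)}\lambda+\lambda+\Delta\Big).$$
Choose
$$\lambda=\big\lceil\sqrt{\Delta\log n}\,\big\rceil,\qquad\rho=\Big(1-\frac{\beta-\lambda-3\log n-3}{2\Delta}\Big)_+ ,$$
so that $2^\lambda N\le T$. If $\rho>1$, send $x$ itself instead. This gives the claimed length. Random binary matrices as hash functions give the claimed running times.

### C.2 Lower Bound

We may assume $\beta\le2\Delta$, since redundancy is nonnegative on a point mass. Put
$$\zeta=n^{-2},\quad a=\lceil\Delta\rceil+1,\quad\ell=\lfloor2\Delta-2\log n\rfloor,\quad m=\lfloor(n-a)/\ell\rfloor .$$

For each $u\in\{0,1\}^a$, draw independent uniform $\ell$-bit blocks $y_1^u,\dots,y_m^u$. The prior $P$ first draws a uniform $u$, then draws $m$ blocks, and then pads with zeros. As long as all previous blocks agree with $y^u$, block $j$ is set to $y_j^u$ with probability $1-\zeta$ and is drawn uniformly otherwise. After a disagreement, all blocks are uniform.

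Given $u$, the string follows $y^u$ with probability at least $1-1/n$. Hence $H(P)\le a+2\le\Delta+4$.

Fix $u$ and $j$, and obtain $Q$ from $P$ by two changes:

1. Multiply the mass of $u$ by $2^\Delta\zeta\ge1$, and rescale the other initial prefixes to preserve the total mass.
2. Make block $j$ uniform after the prefix $uy_1^u\cdots y_{j-1}^u$.

The new mass of $u$ is at most $1/2$, so $Q/P\in[1/2,1]$ outside $u$. Inside $u$,
$$2^{-\Delta}\le2^{\Delta-\ell}\zeta\le Q/P\le2^\Delta .$$
Thus the priors are $\Delta$-close.

Let $M_u$ be the message for the string that follows $y^u$. It does not depend on $j$. Let $V_j$ consist of $\omega$, the blocks $y_1^u,\dots,y_{j-1}^u$, and all blocks belonging to $u'\ne u$.

Given $V_j$, we can answer every query to $Q$ that does not extend $uy_1^u\cdots y_j^u$. As in Lemma 7, simulating the decoder yields a list of at most $T+1$ values that contains $y_j^u$ with probability at least $1-1/n$. Lemma 4, with $\Pi$ constant, gives
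$$I(M_u;y_j^u\mid V_j)\ge\ell-\beta-3 .$$

Summing over $j$ gives $\mathbb E|M_u|\ge m(\ell-\beta-3)$. Averaging over $u$, some $P$ in this family has redundancy at least
$$\Big(1-\frac1n\Big)m(\ell-\beta-3)-a-2\ \ge\ n\Big(1-\frac\beta{2\Delta}\Big)-O\Big(\frac{n\log n}\Delta+\Delta\Big).$$
Since $\log n\le\Delta$, this proves the lower bound. ∎
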